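# A Nearly Tight Conditional Lower Bound for Constant-Factor Database Layout

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the database layout problem, $n$ files are divided among $m$ disks so as to minimize the transfer and seek time of a query workload. Aggarwal, Feder, Motwani, Panigrahy and Zhu gave a $(1+\gamma/2)$-approximation, where $\gamma$ is the largest ratio of seek cost to transfer cost. They also proved that removing the dependence on $\gamma$ is NP-hard. We ask how much time it takes to remove it. Exhaustive search finds an optimal layout in time $2^{O(nm\log n)}$. We show that no constant ratio can be achieved in time $2^{(nm)^{1-\epsilon}}$, unless 3-SAT with $N$ clauses can be solved in time $2^{O(N^{1-\delta})}$ for some $\delta>0$. The bound holds for unit-size files and identical disks of unlimited capacity, with $\gamma=m^5$ and $m=\Theta(n^\kappa)$ for any fixed rational $0<\kappa\le1$. Under the same assumption, constant-factor approximation on such disks has worst-case complexity $2^{n^{2\pm o(1)}}$. In contrast, transfer time alone can be minimized in polynomial time, and seek time alone in time $2^{O(n)}$.

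## 1 Introduction

A table that is spread over many disks can be read quickly. When two tables are read together, however, a disk that holds parts of both loses time moving its head between them. Agrawal, Chaudhuri, Das and Narasayya [2] proposed a cost model for this conflict, and Aggarwal, Feder, Motwani, Panigrahy and Zhu [1] analyzed it in the following form.

**Definition 1. [Database Layout Problem]**

INPUT: *$n$ files with sizes $r_i$; $m$ disks with per-block transfer costs $\alpha_j$, seek rates $\beta_j$ and capacities $L_j$; and queries $(i,i')$ with frequencies $\phi(i,i')$. A query may also read a single file, in which case its second file is taken to be empty.*

OBJECTIVE: *Choose $r_{ij}\ge0$ with $\sum_j r_{ij}=r_i$ and $\sum_i r_{ij}\le L_j$ so as to minimize*
$$\sum_{(i,i')}\phi(i,i')\,\max_j\big[\alpha_j(r_{ij}+r_{i'j})+\beta_j\min\{r_{ij},r_{i'j}\}\big].$$

Let $\gamma=\max_j\beta_j/\alpha_j$. The main results of [1] are a $(1+\gamma/2)$-approximation and the NP-hardness of ratio $\rho\gamma$, for some constant $\rho>0$. They rest on an analysis of the two terms separately. Transfer time is minimized by a linear program. Without capacities, seek time is minimized by a layout that splits no file [1, Theorem 4], so a dynamic program over subsets of files minimizes it in time $3^n$. (Throughout, we omit factors polynomial in the input length from exponential running times.)

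A database may have few large tables. One might therefore hope to combine the two methods and obtain a ratio independent of $\gamma$ in time $2^{O(n)}$. The hardness proof in [1] leaves this open, because its gap instances can be told apart by a graph coloring algorithm. We rule it out under the following assumption.

**Hypothesis 1.** *For no $\delta>0$ can 3-SAT with $N$ clauses be solved in deterministic time $2^{O(N^{1-\delta})}$.*

This is a weak form of the Exponential Time Hypothesis (ETH) [16]. We do not assume ETH itself: an algorithm with running time $2^{N/\mathrm{polylog}\,N}$ would not contradict Hypothesis 1. See [18] for the recent move from ETH to weaker assumptions.

Our main result (Theorem 5) is that, under Hypothesis 1, no constant ratio is achievable in time $2^{(nm)^{1-\epsilon}}$. It holds for unit-size files on $m=\Theta(n^\kappa)$ identical disks of unlimited capacity, for any rational $0<\kappa\le1$, with $\gamma=m^5$. Some growth of $\gamma$ is necessary, since for bounded $\gamma$ the algorithm of [1] already has a constant ratio. The exact optimum can be found in time $2^{O(nm\log n)}$. So on these instances, every constant-factor approximation takes nearly as long as exhaustive search.

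The source of the hardness is the maximum in the objective. A query whose files share one disk has already paid for seeking, and they can share further disks at no extra charge. Each *pair* of files therefore acts as a bit of memory that several disks can read. We store almost $nm$ variables of a probabilistically checkable proof (PCP) in these bits. The obstacle is that each file must then occupy $m^{1-\epsilon}$ disks, and two such files tend to meet on disks where no meeting was intended. We prevent this by building a PCP whose addresses have few distinct differences and packing it by means of Behrend's construction.

Section 2 gives the upper bounds. Section 3 constructs the PCP, in the form of a labeling problem. Section 4 packs its variables into few groups. Section 5 turns the result into a workload and proves the lower bound. Section 6 discusses earlier work and the origins of the techniques.

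## 2 Algorithms Based on Exhaustive Search

We begin with the running times that the lower bound will match.

**Theorem 1.** *Every instance of the Database Layout problem can be solved exactly in time $2^{O(nm\log n)}$.*

*Proof.* For each disk $j$, guess the order of $r_{1j},\dots,r_{nj}$ and impose it by linear inequalities. Every minimum in the objective is then a known variable. With one extra variable for each maximum, the problem becomes a linear program. There are $(n!)^m$ guesses. □

For approximation on identical disks, the dependence on $m$ stops at about $m=n$.

**Theorem 2.** *For identical disks of unlimited capacity and every fixed integer $k\ge1$, ratio $(1+1/k)^2$ can be achieved in time $2^{O(n^2\log n)}$.*

*Proof.* Let $m'=(k+1)(n+1)$. If $m\le km'$, apply Theorem 1. Otherwise form $m'$ bundles of $w=\lfloor m/m'\rfloor\ge k$ disks. Treat each bundle as one disk by striping evenly within it, and apply Theorem 1 to the bundles.

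To bound the loss, let $c_j\in\mathbb R^n$ be the contents of disk $j$ in an optimal layout. By Carathéodory's theorem, the average of the $c_j$ is a convex combination $\sum_j\theta_jc_j$ with at most $n+1$ nonzero terms. Spread $m\theta_jc_j$ evenly over $\lceil k(n+1)\theta_j\rceil$ bundles of its own. This places every file completely and uses at most $m'$ bundles. Each used disk holds some $c_j$ scaled by at most $m/(k(n+1)w)\le(1+1/k)^2$. No query slows down by more than this factor. □

## 3 A Labeling Problem with Few Differences

In this section we construct the problem from which we reduce.

**Definition 2.** *A* labeling system *of arity $D$ consists of sites, variables and labels. Each variable is attached to an ordered list of $D$ distinct sites and has a set of* admissible *labels. Certain pairs $\{(v,\sigma),(v',\sigma')\}$, where the variables $v,v'$ have a common site, are* conflicts. *All pairs with $v=v'$ and $\sigma\ne\sigma'$ are conflicts.*

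*The system is* satisfiable *if all variables can be given admissible labels without conflict.*

*The system is* $(\ell,\eta)$-sound *if the following holds. Give each variable $v$ any list $\mathcal L(v)$ of labels, with average list size at most $\ell$. Let each site separately label some of its variables with admissible, mutually non-conflicting labels from their lists. Then less than an $\eta$ fraction of all (variable, site) attachments receive a label.*

**Definition 3.** *Suppose every site has an integer* address. *The system has* spread $P$ *if each of the following is at most $P$:*

- *the number of labels;*
- *the number of variables attached to any site;*
- *the number of sites with any given address;*
- *the number of integers that occur, anywhere in the system, as the difference between the addresses of two sites of one variable.*

We use three published results.

**Fact 1 (Beneš [9]).** *Every permutation of $\{0,1\}^k$ is a composition of $2k-1$ permutations, each changing at most one bit of every string. They can be found in time $2^{O(k)}$.*

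**Fact 2 (Moshkovitz and Raz [19]).** *For all $k\ge3$ and $\theta>0$ there is a $c$ with the following property. Let $d\ge1$, and let $\mathbb H\subseteq\mathbb F$ be finite fields with $|\mathbb H|\ge c$ and $|\mathbb F|\ge cd$. Let $f:\mathbb F^k\to\mathbb F$, and assign to each plane a polynomial of degree at most $d$ on that plane. Choose $u\in\mathbb F^k$ and linearly independent $y_1,y_2\in\mathbb H^k$ uniformly. Suppose that with probability at least $\theta$, the polynomial on the plane through $u$ with directions $y_1,y_2$ takes the value $f(u)$ at $u$. Then some polynomial of degree at most $kd$ agrees with $f$ on at least a $\theta/2$ fraction of $\mathbb F^k$.*

**Fact 3 (PCPs of proximity [6, 12]).** *For every $\theta>0$ there are a $\nu>0$ and a polynomial-time algorithm that converts a Boolean circuit into a 3-CNF formula on its input bits and auxiliary bits, as follows. Every accepted input extends to a satisfying assignment. If an assignment violates less than a $\nu$ fraction of the clauses, its input part is within relative distance $\theta$ of an accepted input.*

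Let $G$ be a graph with $N$ vertices and maximum degree 4. Fix an integer $M\ge9$. Asymptotic notation refers to $N\to\infty$ with $M$ fixed. Let $h=\lceil(\log_2N)/M^2\rceil$, choose a prime $p\in[h2^h,2h2^h]$, and let $\mathbb F=\mathbb F_{p^M}$ have basis $\omega_1,\dots,\omega_M$ over $\mathbb F_p$. Put
$$H=\Big\{\sum_i c_i\omega_i:0\le c_i<2^h\Big\},\qquad d=6M|H|,\qquad A=\mathbb F^{M+1}.$$
The binary digits of the coefficients $c_i$ identify $H^M$ with $\{0,1\}^{hM^2}$. Let $S\subseteq\mathbb F^M$ consist of $0$ and the vectors $\pm2^l\omega_ie_j$ with $0\le l<h$, where $e_j$ is a standard basis vector. Changing one bit then adds an element of $S$. We have
$$|H^M|\ge N,\qquad|\mathbb F|=N^{1/M+o(1)},\qquad|S|=O(h),\qquad d/|\mathbb F|=O(h^{-M}).\tag{1}$$

We first express 3-colorability by checks that read translates of one fixed set.

**Lemma 1.** *In polynomial time one can construct, for each $x\in\mathbb F^M$, a check of size $\mathrm{poly}(h)$ on the values of a function $Q:A\to\mathbb F$ on $(x+S)\times\mathbb F$, such that:*

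1. *If $G$ is 3-colorable, some polynomial $Q$ of degree at most $d$ passes every check.*
2. *Otherwise, every polynomial of degree at most $(M+1)d$ passes only an $o(1)$ fraction of the checks.*

*Proof.* Place the vertices at distinct points of $H^M$, and partition the edges greedily into seven matchings. Regard each matching as a permutation $\pi$ of $H^M$ that fixes unmatched points. By Fact 1, $\pi=\pi_1\circ\dots\circ\pi_L$ with $L=O(h)$ and $\pi_l(x)-x\in S$. Let $\chi$ and $\chi_{l,s}$ be the polynomials of individual degree less than $|H|$ that indicate, on $H^M$, the events $\pi(x)\ne x$ and $\pi_l(x)=x+s$.

Introduce an unknown polynomial $X_0$, and for each matching further unknowns $X_1,\dots,X_L$. Consider the expressions
$$X_0(X_0-1)(X_0-2),\qquad X_l(x)-\sum_{s\in S}\chi_{l,s}(x)X_{l-1}(x+s),$$
$$\chi\cdot\big((X_L-X_0)^2-1\big)\big((X_L-X_0)^2-4\big).$$
If all of them vanish on $H^M$, then $X_L=X_0\circ\pi$ there for each matching, and $X_0$ is a proper 3-coloring. Conversely, interpolating from a proper 3-coloring gives unknowns of degree less than $M|H|$ for which all of them vanish on $H^M$.

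Let $Z(t)=\prod_{a\in H}(t-a)$. A polynomial $E$ vanishes on $H^M$ if and only if
$$E(x)=\sum_{j=1}^M Z(x_j)\,Y_{E,j}(x)\tag{2}$$
for some polynomials $Y_{E,j}$ of degree at most $\deg E$ [3]. Add these as unknowns for every expression $E$ above. There are $O(h)$ unknowns in all. Index them by distinct elements $i\in\mathbb F$, and read the one with index $i$ as $Q(\cdot,i)$. The check at $x$ verifies all equations (2) at $x$.

If $G$ is 3-colorable, interpolation in the last coordinate gives a $Q$ of degree at most $5M|H|+O(h)\le d$ that passes every check. Otherwise, for each $Q$ of degree at most $(M+1)d$, some equation (2) fails as a polynomial identity. It has degree $O(d)$, so by the Schwartz–Zippel lemma it holds at only an $O(d/|\mathbb F|)$ fraction of the points. □

Next we remove the assumption that $Q$ is a polynomial. Choose distinct $t_s\in\mathbb F$ for $s\in S$, and a curve $c:\mathbb F\to\mathbb F^M$ of degree less than $|S|$ with $c(t_s)=s$. Let $\mathcal T$ be the set of linearly independent pairs in $\mathbb F_p^{M+1}$, so that $|\mathcal T|\le|\mathbb F|^3$. For $\tau=(y_1,y_2)\in\mathcal T$ and $\xi=(t,t',t_1,t_2)\in\mathbb F^4$, define
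$$\Delta(\tau,\xi)=(c(t),t')+t_1y_1+t_2y_2\in A.$$

A *test* is a pair $(z,\tau)\in A\times\mathcal T$. Write $z=(x,z')$ with $x\in\mathbb F^M$. A table $a:\mathbb F^4\to\mathbb F$ is *legal* for this test if:

- it is a polynomial of total degree at most $d|S|$, and of degree at most $d$ in $(t_1,t_2)$; and
- the check at $x$ passes when $Q(x+s,i)$ is read as $a(t_s,i-z',0,0)$.

If $Q$ is as in part 1 of Lemma 1, then $\xi\mapsto Q(z+\Delta(\tau,\xi))$ is legal for every test $(z,\tau)$.

Suppose a legal table $a_{z,\tau}$ is given for every test. A *vote* at $u\in A$ is the random value $a_{u-\Delta(\tau,\xi),\,\tau}(\xi)$, for uniform $\tau$ and $\xi$.

**Lemma 2.** *If $G$ is not 3-colorable, two independent votes at a uniform point $u$ agree with probability $o(1)$, uniformly over the choice of legal tables.*

*Proof.* Fix a polynomial $Q$ of degree at most $(M+1)d$. By Lemma 1, for all but an $o(1)$ fraction of the tests, $Q(z+\Delta(\tau,\cdot))$ is not legal and so differs from $a_{z,\tau}$. These two polynomials have degree $O(d|S|)=o(|\mathbb F|)$, so they then agree on only an $o(1)$ fraction of $\mathbb F^4$. The map $(u,\tau,\xi)\mapsto(u-\Delta(\tau,\xi),\tau,\xi)$ is a bijection. Hence a vote at a uniform $u$ equals $Q(u)$ with probability $o(1)$.

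Define a random function $f$ by drawing one independent vote at every point, and fix $\theta>0$. By Hoeffding's inequality, $f$ agrees with $Q$ on at least a $\theta/2$ fraction of $A$ with probability $\exp(-\Omega(|A|))$. By (1), there are only $\exp(O(hd^{M+1}))=\exp(o(|A|))$ choices of $Q$. So with probability $1-o(1)$, no such $Q$ has this much agreement with $f$.

Now let $\Pi$ be a plane whose direction is spanned by a member of $\mathcal T$. Independently of $f$, choose uniformly a tuple $(z,\tau,t,t')$ for which $z+\Delta(\tau,(t,t',\cdot,\cdot))$ parametrizes $\Pi$. Assign to $\Pi$ the polynomial $a_{z,\tau}(t,t',\cdot,\cdot)$. For any $u\in\Pi$, the equation $z=u-\Delta(\tau,\xi)$ matches these tuples bijectively with the pairs $(\tau,\xi)$ in which $\tau$ spans the direction of $\Pi$. Thus the value at $u$ of the polynomial on a random plane through $u$ is distributed as a vote, independent of $f(u)$.

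The probability in the lemma is therefore the expected success probability of the experiment in Fact 2, with $\mathbb H=\mathbb F_p$. By Fact 2 it is at most $\theta+o(1)$. Since $\theta$ was arbitrary, the lemma follows. □

The tables are too large to serve as labels. We replace them by short views of proofs of proximity.

**Theorem 3.** *For all $\ell\ge1$ and $\eta\in(0,1)$ there is a $D$ such that, for every $\zeta>0$, the following can be done in time $2^{O(\sqrt N)}$ for all large $N$. Given $G$, either determine that it is not 3-colorable, or construct a labeling system of arity $D$ and spread $N^\zeta$ with addresses in $[0,N^{1+\zeta})$. The system is satisfiable if $G$ is 3-colorable, and $(\ell,\eta)$-sound otherwise.*

*Proof.* There are $|\mathbb F|^{|\mathbb F|^4}=2^{O(\sqrt N)}$ tables, so we can check that every test has a legal one. If some test has none, then $G$ is not 3-colorable.

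Encode a table entry by entry with the binary Hadamard code. Each entry becomes a block of $O(|\mathbb F|)$ bits, and distinct codewords differ in half their bits. For each test, apply Fact 3 with $\theta=\eta/8$ to a circuit that accepts exactly the encodings of its legal tables. By repeating clauses cyclically and halving $\nu$, we may assume that all the formulas have the same number $J$ of clauses. For large $N$ we have $J\le|\mathbb F|^{O(1)}$, with an exponent independent of $M$. Choose $k$ with $(1-\nu)^k\le\eta/4$, and let $D=\lceil4\ell/\eta\rceil$.

*The system.* The sites are the triples $(z,\tau,i)$ with $1\le i\le D$. Each has its own copy of the formula for the test $(z,\tau)$. A variable consists of a point $u\in A$ and, for each $i\le D$, a triple
$$(\tau_i,\xi_i,\mathbf c_i)\in\mathcal T\times\mathbb F^4\times\{1,\dots,J\}^k.$$
Its $i$th site is $(u-\Delta(\tau_i,\xi_i),\tau_i,i)$.

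A label consists of one element of $\mathbb F$, called its *value*, and $3kD$ bits. At the $i$th site, the label asserts that block $\xi_i$ encodes this value. It also asserts truth values for the bits occurring in the $k$ clauses indexed by $\mathbf c_i$. The label is admissible if, at each of the $D$ sites, its assertions are consistent and satisfy those clauses. Labels of two distinct variables conflict if their assertions contradict each other at a common site.

*Spread.* The address of $(z,\tau,i)$ is the integer whose base-$p$ digits are the $M(M+1)$ coordinates of $z$ over $\mathbb F_p$. It is less than $|A|=N^{1+1/M+o(1)}$. The points $z$ of two sites of one variable differ by some $\Delta(\tau,\xi)-\Delta(\tau',\xi')$, for which there are at most $|\mathbb F|^{14}$ possibilities. Each possibility determines every difference of digits up to two choices, and so gives at most $2^{M(M+1)}$ differences of addresses.

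The other three quantities in Definition 3 are at most $|\mathbb F|2^{3kD}$, $(|\mathbb F|^7J^k)^D$ and $D|\mathbb F|^3$. All four are $|\mathbb F|^{O(1)}$ with exponents independent of $M$. Taking $M$ large gives the stated bounds.

*Satisfiability.* If $G$ is 3-colorable, take $Q$ from Lemma 1 and extend the encodings of its tables to satisfying assignments. Label each variable according to these assignments, with value $Q(u)$.

*Soundness.* Suppose $G$ is not 3-colorable, and consider lists and labels as in Definition 2. The labels chosen by a site define a partial assignment to its formula. Extend it arbitrarily. There are two cases.

- The assignment violates at least a $\nu$ fraction of the clauses. Then the site has labeled at most a $(1-\nu)^k\le\eta/4$ fraction of its variables. Give the site any legal table.
- Its input part is within distance $\eta/8$ of the encoding of a legal table. Give the site that table. At most an $\eta/4$ fraction of the blocks encode a value different from the table's entry.

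For a variable, let $w_i$ be entry $\xi_i$ of the table of its $i$th site. All sites have equally many variables. So, by the two cases, at most an $\eta/4$ fraction of all attachments receive a label whose value differs from the corresponding $w_i$.

For a uniform variable, the values $w_1,\dots,w_D$ are independent given $u$. Each $w_i$ is a vote at $u$ for the tables of the sites with index $i$. Any two distributions $\mu,\mu'$ satisfy $\sum\mu\mu'\le\frac12(\sum\mu^2+\sum\mu'^2)$, so Lemma 2 shows that the $w_i$ are all distinct with probability $1-o(1)$. When they are distinct, at most $|\mathcal L(v)|$ of them are values of labels in $\mathcal L(v)$. The fraction of labeled attachments is thus at most $\eta/4+\ell/D+o(1)<\eta$. □

## 4 Packing Variables into Groups

We cannot afford a separate file for each variable. Instead we replace each variable by $q$ *tokens*, each attached to the same $D$ sites, and let a whole group of tokens share files. This section shows how to form the groups without creating unintended meetings. We need a version of Behrend's construction [5].

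**Lemma 3.** *Fix $K\ge1$. For all positive integers $U$ and $\Lambda$, the integers in $[0,U)$ have an explicit coloring with $O(U^{2/K}\Lambda^K)$ colors and the following property. If $y,y',y_0$ have the same color and $\lambda(y-y_0)=\lambda'(y'-y_0)$ for distinct $\lambda,\lambda'\in\{1,\dots,\Lambda\}$, then $y=y'=y_0$.*

*Proof.* Write each number as a vector $e$ of $K$ digits in base $b=\lceil U^{1/K}\rceil$. Color it by $\|e\|_2^2$ together with the $K$ numbers $\lfloor2\Lambda e_l/b\rfloor$.

Within one color, corresponding digits differ by less than $b/(2\Lambda)$. Hence, if $e,e',e_0$ are the digit vectors of $y,y',y_0$, every coordinate of $\lambda(e-e_0)-\lambda'(e'-e_0)$ has absolute value less than $b$. This vector represents zero in base $b$, so its lowest nonzero coordinate would be divisible by $b$. It is therefore the zero vector. Unless $e=e'=e_0$, we would have three distinct collinear points on a sphere, which is impossible. □

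**Theorem 4.** *Fix $D$, $q$ and $K$. Take a labeling system of arity $D$ and spread $P$, with addresses in $[0,U^2V)$ for positive integers $U,V$. In polynomial time, one can assign its sites to at most $UB$ disks and partition its tokens into at most $UVB$ groups, where*
$$B=O\big((U^{2/K}P^{K+4})^D\big),$$
*so that the following hold. Here $g(t)$ denotes the group of token $t$.*

(a) *For each group and each disk, there is at most one pair $(t,s)$ such that $t$ is in the group and $s$ is a site of $t$ on the disk.*

(b) *Let $t\ne t'$ be tokens with a common site. Then $g(t)\ne g(t')$. Moreover, if $\hat t\in g(t)$ and $\hat t'\in g(t')$ have sites on a common disk, then $\hat t=t$ and $\hat t'=t'$.*

*Proof.* Write each address as $x+Uy+U^2z$, with $0\le x,y<U$ and $0\le z<V$. A difference of addresses determines the difference of these coordinate vectors up to four choices.

Each token shares a site with fewer than $\Lambda=\lceil qDP\rceil$ others. Greedily give each token a *slope* in $\{1,\dots,\Lambda\}$, so that tokens with a common site have different slopes.

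Call two sites adjacent if they have a common variable. Greedily color the sites with $O(P^2)$ colors, so that distinct sites get different colors whenever they have the same address or are within distance two. Refine this coloring by the color of $y$ from Lemma 3. There are now $\Gamma=O(U^{2/K}P^{K+2})$ colors.

Assign a site to the disk named by its color and its coordinate $x$. This uses at most $U\Gamma$ disks. The group of a token with slope $\lambda$ is named by $\lambda$ and by the triples
$$(\text{color},\ x+\lambda y,\ z)$$
of its $D$ sites, in order. The pair $(x+\lambda y,z)$ has at most $(\Lambda+1)UV$ possible values at the first site. Given this pair and $\lambda$, it has at most $4P$ possible values at each other site. So the number of groups is at most $\Lambda\Gamma^D(\Lambda+1)UV(4P)^{D-1}$, as required.

For (a), suppose $(t,s)$ and $(t',s')$ are two such pairs. The sites $s,s'$ have the same color. The $D$ colors in the name of a group are distinct, so $s$ and $s'$ give the same triple in that name. They also have the same $x$, and hence the same address. Thus $s=s'$. Now $t$ and $t'$ share a site and a slope, so $t=t'$.

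For (b), the slopes $\lambda,\lambda'$ of $t,t'$ differ, so their groups differ. Let $s$ and $s'$ be sites of $\hat t$ and $\hat t'$ on one disk. Let $s_0$ be the site of $t$ in the list position that $s$ has for $\hat t$, and define $s_0'$ from $t'$, $s'$ and $\hat t'$ in the same way. All four sites have the same color. Since $t$ and $t'$ have a common site, $s_0$ and $s_0'$ are within distance two. Hence $s_0=s_0'$.

Let $s,s',s_0$ have coordinates $(x,y,z)$, $(x,y',z')$ and $(x_0,y_0,z_0)$. The names of the two groups give $z=z'=z_0$ and
$$\lambda(y-y_0)=x_0-x=\lambda'(y'-y_0).$$
By Lemma 3, $y=y'=y_0$, and so $x=x_0$. The three sites have the same address and color, so they coincide. Then $\hat t$ and $t$ share a site and a slope, so $\hat t=t$. Likewise $\hat t'=t'$. □

## 5 Hardness of the Combined Objective

We now build the workload. Fix a target ratio $R$, which we may take to be a positive integer, and set
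$$C=4R,\qquad q=50C,\qquad\ell=5Cq^2,\qquad\eta=1/q.$$
Take a labeling system with variable set $\mathcal V$, packed by Theorem 4 onto $m\ge3qDP^2$ disks. Some disks may hold no site. All disks have unlimited capacity, $\alpha_j=1$ and $\beta_j=\gamma=m^5$. Let $I=qD|\mathcal V|$ be the number of (token, site) attachments.

A *profile* specifies nonnegative integers $n_{g,\sigma}$ with $\sum_\sigma n_{g,\sigma}=|g|$ for every group $g$. It is a guess at how many tokens of $g$ have label $\sigma$. We build one instance for each profile.

All files have size 1. There is one *anchor* for each disk, and one *data file* $u=(g,\sigma)$ whenever $n_{g,\sigma}>0$. Put $\rho_u=Dn_{g,\sigma}$, which is the number of disks that $u$ is meant to occupy. Then $\sum_u\rho_u=I$, and $1\le\rho_u\le m$ by (a).

The queries are listed below. We omit those that mention a nonexistent file, and we add the frequencies of a query that is listed more than once.

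1. Every two anchors.
2. Anchor $j$ with $(g,\sigma)$, unless $g$ contains a token that has a site on disk $j$ and for whose variable $\sigma$ is admissible.
3. $(g,\sigma)$ with $(g,\sigma')$, for $\sigma\ne\sigma'$.
4. $(g(t),\sigma)$ with $(g(t'),\sigma')$, whenever $t\ne t'$ are tokens of variables $v,v'$ such that $(v,\sigma)$ conflicts with $(v',\sigma')$.
5. Every data file $u$ by itself, with frequency $\rho_u^2/I$.
6. $u=(g(t),\sigma)$ with $u'=(g(t'),\sigma)$, for every two tokens $t,t'$ of one variable and every label $\sigma$, with frequency $\max\{\rho_u,\rho_{u'}\}/(\gamma q^2|\mathcal V|)$.

Queries of type 1 have frequency $1/m^2$, and those of types 2–4 have frequency $1/(m^2I)$. Types 1–4 keep files apart. Type 5 forces the data files to spread out. Type 6 charges for each label used by a variable, regardless of how many sites use it.

**Lemma 4.** *If the labeling system is satisfiable, the instance for some profile has a layout of cost at most 4.*

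*Proof.* Fix a satisfying labeling, give each token the label of its variable, and take the resulting profile. Put anchor $j$ on disk $j$. Stripe $u=(g,\sigma)$ evenly over the disks that hold a site of a token of $g$ labeled $\sigma$. By (a), there are exactly $\rho_u$ such disks.

The two files in a query of type 1–4 share no disk. This is immediate for types 1 and 2. It follows from (a) for type 3, and from (b) and the absence of conflicts for type 4. Each such query therefore takes time at most 1. A data file occurs in at most $m+P+mqDP^2\le m^2$ of these queries, and there are at most $I$ data files. So type 1 costs at most 1, and types 2–4 together cost at most 1.

Type 5 costs $\sum_u\rho_u/I=1$.

By (b), the files of a type 6 query share a disk only if $\sigma$ is the label of the variable in question. The seek term then contributes $1/(q^2|\mathcal V|)$. There are $\binom q2|\mathcal V|$ such queries, so these terms sum to at most $1/2$. The transfer terms of all type 6 queries sum to at most
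$$\binom q2P|\mathcal V|\cdot\frac{2m}{\gamma q^2|\mathcal V|}\le\frac{Pm}{\gamma}\le\frac12.$$
The total cost is at most 4. □

For the converse we must handle arbitrary fractional layouts.

**Lemma 5.** *If the labeling system is $(\ell,\eta)$-sound, then for every profile, every layout costs more than $C$.*

*Proof.* Suppose a layout costs at most $C$. Call a file *present* on a disk if at least $1/(5m)$ of it lies there. Every file is present somewhere. Two anchors present on one disk would cost at least $\gamma/(5m^3)=m^2/5>C$. Since the disks are identical, we may permute them so that anchor $j$ is present on disk $j$ for every $j$.

Call a query of type 2–4 *violated* if both its files are present on one disk. It then costs at least $m^2/(5I)$, so at most $5CI/m^2$ queries are violated. Discard every data file that occurs in a violated query.

Suppose a surviving file $(g,\sigma)$ is present on disk $j$. By the type 2 queries and (a), there is a unique attachment $(t,s)$ with $t\in g$ and $s$ on disk $j$, and $\sigma$ is admissible for the variable of $t$. We say that $t$ *shows* $\sigma$ at $s$. By the type 3 queries, a token shows at most one label at a site. By the type 4 queries, the labels shown at a site do not conflict. In particular, tokens of the same variable cannot show different labels at one site.

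For a data file $u$, put $f_{uj}=\rho_ur_{uj}$. These entries sum to $I$. Each of the following four classes of entries has total at most $I/5$.

- *Entries of discarded files.* Their total is at most $2m\cdot5CI/m^2\le I/5$, since $m\ge50C$.
- *Entries of files with $\max_jf_{uj}>5C$.* The type 5 queries give $\sum_u\rho_u\max_jf_{uj}\le CI$, so these files have $\sum\rho_u\le I/5$.
- *Entries where the file is not present.* Each is less than $\rho_u/(5m)$.
- *Entries below $1/5$ where a surviving file is present.* They correspond to distinct attachments, so there are at most $I$ of them.

Call all other entries *strong*, and use the same word for the corresponding attachments. Strong entries lie in $[1/5,5C]$ and sum to at least $I/5$. There are thus at least $I/(25C)=2I/q$ of them.

Let site $s$ give variable $v$ the label $\sigma$ if at least two tokens of $v$ have strong attachments to $s$ and show $\sigma$ there. Let $\mathcal L(v)$ be the set of labels that $v$ receives from its sites. The labels given by any one site are admissible and do not conflict.

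For each $\sigma\in\mathcal L(v)$, some type 6 query for $v$ and $\sigma$ has $f_{uj},f_{u'j}\ge1/5$ on a common disk $j$. Its seek term costs at least
$$\frac{\max\{\rho_u,\rho_{u'}\}}{\gamma q^2|\mathcal V|}\cdot\frac{\gamma}{5\max\{\rho_u,\rho_{u'}\}}=\frac1{5q^2|\mathcal V|}.$$
The average list size is therefore at most $5Cq^2=\ell$.

There are $I/q$ (variable, site) attachments. An unlabeled one accounts for at most one strong entry, and a labeled one for at most $q$. So at least $(2I/q-I/q)/q=I/q^2$ of them are labeled. This is a $1/q=\eta$ fraction, contradicting soundness. □

It remains to choose the parameters and to check that we can afford to try every profile.

**Theorem 5.** *Assume Hypothesis 1. Fix $R\ge1$, $\epsilon\in(0,1)$ and a rational $\kappa\in(0,1]$. No deterministic algorithm approximates the Database Layout problem within a factor $R$ in time $2^{O((nm)^{1-\epsilon})}$. This holds even for $n$ unit-size files and $m=\lfloor n^\kappa/2\rfloor$ identical disks of unlimited capacity, with $\gamma=m^5$.*

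*Proof.* A 3-CNF formula can be converted into a graph of maximum degree 4 and linear size that is 3-colorable exactly when the formula is satisfiable [15]. So it suffices to show that such an algorithm would decide 3-colorability of $G$ in time $2^{N^{1-\Omega(1)}}$.

Let $D$ be given by Theorem 3 for the values of $\ell$ and $\eta$ above. Put $a=1/(1+\kappa)$, and choose a rational $\delta>0$ with
$$a+\delta<1\qquad\text{and}\qquad(a+\delta)(1+\kappa)(1-\epsilon)<1.\tag{3}$$
For a rational $\zeta>0$, put
$$P=N^\zeta,\qquad U=\lceil N^{\kappa a}\rceil,\qquad V=\lceil N^{(1-\kappa)a+\zeta}\rceil.$$
Then $U^2V\ge N^{1+\zeta}$, and the bound in Theorem 4 is $B=O(N^{2D/K+(K+4)D\zeta})$. Since $D$ does not depend on $\zeta$, we can choose first $K$ large and then $\zeta$ small so that $BP^2=o(N^{\kappa\delta})$.

Apply Theorem 3. Unless it has already rejected $G$, apply Theorem 4 to its output. Set $n=\lceil N^{a+\delta}\rceil$ and $m=\lfloor n^\kappa/2\rfloor$. For large $N$ we have $m\ge UB$ and $m\ge3qDP^2$. The number of pairs $(g,\sigma)$ is at most $UVBP=O(N^aBP^2)=o(n)$. Together with the $m\le n/2$ anchors, each instance thus has at most $n$ files. Add unqueried files until it has exactly $n$.

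Run the assumed algorithm on the instance of every profile. By Lemmas 4 and 5, some run returns a layout of cost at most $4R$ if and only if $G$ is 3-colorable. There are at most $(m+1)^n$ profiles, so the total time is
$$2^{O(\sqrt N+n\log n+(nm)^{1-\epsilon})}.$$
By (3), this is $2^{N^{1-\Omega(1)}}$. □

Taking $\kappa=1$ and comparing with Theorem 2 determines the exponent exactly.

**Corollary 1.** *Assume Hypothesis 1 and fix $R>1$. On identical disks of unlimited capacity, with $\gamma$ part of the input, ratio $R$ can be achieved in time $2^{O(n^2\log n)}$. It cannot be achieved in deterministic time $2^{O(n^{2-\epsilon})}$ for any $\epsilon>0$.*

## 6 Related Work

The closest earlier result is the NP-hardness of ratio $\rho\gamma$ in [1, Theorem 9]. It excludes a larger ratio than Theorem 5 does, but its reduction says nothing about algorithms that can afford to color an $n$-vertex graph optimally. We know of no earlier lower bound for identical disks that is superexponential in $n$, even for exact optimization. Our result leaves open the time needed for ratios polynomial in $\gamma$, and the time needed for exact optimization when $\gamma$ is fixed.

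Superexponential lower bounds for several exact graph problems were proved under ETH. Cygan et al. [11] obtained $2^{\Omega(n\log n)}$ for graph embedding problems by merging many source vertices into one, an idea that we also use. Kowalik and Socała [17] obtained $2^{\Omega(n^2)}$ for list edge coloring. Bonamy et al. [10] studied multicoloring, in which every vertex receives $b$ colors and neighbors receive disjoint sets. That problem resembles a layout with no seeks, and Nederlof's algorithm solves it in time $(b+1)^n$ (see [10]). Thus choosing a subset of the disks for each file does not by itself explain Theorem 5. Our reduction also needs the choice of which queries pay for seeks.

Section 3 is assembled from known PCP techniques. Arithmetization through a routing network follows Polishchuk and Spielman [21], and the use of (2) follows Ben-Sasson and Sudan [7]. Collecting queries on a curve is due to Arora et al. [4]. The variables in Theorem 3 adapt the composition method of Dinur and Harsha [13], and their conflicts are those of Feige et al. [14]. Low-error two-query PCPs of almost linear size are due to Moshkovitz and Raz [20], and PCPs with structured queries have been built for other purposes [8]. We gave a construction because we need low error and few address differences at the same time. Section 4 extends the way in which Ruzsa and Szemerédi [22] turned Behrend's sets into dense graphs without unintended triangles.
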